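# Root-$n$ estimation of Poisson INGARCH-X dynamics under a fixed proportion of oblivious outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article deals with Poisson autoregressions driven by an uncontaminated exogenous covariate. At any fixed proportion $\varepsilon<1$ of the dates, the count is passed through an arbitrary unknown map. The dates and the maps may be serially dependent, but are chosen without knowledge of the most recent observations. For INGARCH-X models with positive first-lag and covariate coefficients, we estimate the feedback and covariate coefficients at the rate $n^{-1/2}$, uniformly over such contaminations. The covariate must have a conditional density which is positive on a large enough interval, and is known or estimable at that rate. With a known density and stationary ergodic data, the estimator is asymptotically normal and centred at the true parameter. For non-constant, monotone and contractive feedback of infinite order, we consistently estimate the covariate filter and, up to an additive constant, the feedback function. There the covariate is continuous and mixing with unknown law, and the contamination is independent of the data. Finally, an error of order $\varepsilon$ is shown to be unavoidable for the intercept, and also for the feedback coefficients when the covariate is absent or is visible to the contamination.

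## 1 Introduction

Poisson autoregressions are among the standard models for time series of counts; see Ferland *et al.* (2006), Fokianos *et al.* (2009) and, for models with covariates, Agosto *et al.* (2016). Recorded counts, whether of infections or of transactions, often contain spikes, false zeros and misreported values.

Such errors are hard to handle in a dynamic model, because a wrong value enters all the subsequent fitted means. This propagation has been studied by Martin and Yohai (1986) and Muler *et al.* (2009) and, for counts, by Fokianos and Fried (2010). The density power divergence of Basu *et al.* (1998) was applied to Poisson autoregressions by Kang and Lee (2014). Diop and Kengne (2020) extended it to models of infinite order with exogenous covariates. Their limit theorems concern clean data, and their simulations suggest that a bias remains under contamination. In their Table 2, with 2% of additive outliers and $n=1000$, a coefficient equal to $0.15$ has mean estimates between $0.107$ and $0.113$ for all the tuning parameters tried. This raises the question of whether the true parameter can be recovered when the proportion of outliers does not vanish.

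Some positive answers are known in other settings. For independent data with additive outliers chosen independently of the design ("oblivious" outliers), consistency is possible even if most responses are corrupted; see d'Orsi *et al.* (2021) and Diakonikolas *et al.* (2023). For Gaussian autoregressions, Bhatia *et al.* (2016) allow $O(n/\log n)$ oblivious additive outliers. Bonnet *et al.* (2024) treat Hawkes processes observed with Poisson noise. Recently, Yang and Sandberg (2026) obtained consistency in VARMA models by deleting patches of observations, assuming that all the outliers are eventually excluded from the retained sample.

In this contribution, we show that an exogenous covariate removes the contamination bias. Consider the model $\lambda_t=\omega+\alpha Y_{t-1}+\beta\lambda_{t-1}+\gamma X_t$. Let $M(x_0,x_1)$ be the mean of any bounded function of $Y_t$, given $X_t=x_0$, $X_{t-1}=x_1$ and the earlier past. Then
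$$\frac{\partial M}{\partial x_1}-\beta\,\frac{\partial M}{\partial x_0}=\gamma\,\big\{M(x_0+\alpha/\gamma,\,x_1)-M(x_0,x_1)\big\}.\tag{1.1}$$
The function of $Y_t$ does not appear in this equation, so it also holds for the contaminated count. We prove that, when $\alpha,\gamma>0$, it determines $(\gamma,\alpha,\beta)$ in a stable way, however small the fixed proportion of clean dates. Compared with the time series works above:

(i) any proportion $\varepsilon<1$ of the dates may be contaminated, and no outlier has to be detected;

(ii) the errors need not be additive, serially independent or stationary, need not have moments, and may depend on the true count;

(iii) for linear models with a known or parametrically estimable covariate density, the rate is $n^{-1/2}$, with no condition on the decay of the memory.

We also prove a nonparametric consistency theorem for monotone nonlinear models, and lower bounds which show the role of the covariate.

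Several tools are borrowed. For additive noise with finite variance, using an input as an instrument is classical (Söderström and Stoica (1983)); applied to the conditional mean, it yields $\gamma$ and $\alpha+\beta$ only. In static models, an index structure is known to survive mismeasurement of the response, which gives the coefficients up to scale (Abrevaya and Hausman (1999)). Integration by parts in a covariate and weighting by its inverse density are due to Stoker (1986) and Lewbel (2000). Infinite families of moment conditions are studied by Carrasco and Florens (2000). That differentiating a Poisson intensity amounts to adding a point is also well known (Last (2014)).

Our results are limited to the Poisson conditional distribution and to uncontaminated covariates. The constants in the upper bounds come from a compactness argument. We make no claim about efficiency or small-sample performance.

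The paper is organized as follows. Section 2 presents the model, the estimators and the main results. Section 3 gives examples, and Section 4 contains the proofs.

## 2 Model specification and estimation

### 2.1 Model formulation

Let $\{Y_t,\,t\in\mathbb Z\}$ take values in $\mathbb N_0=\{0,1,\dots\}$, and let $\{X_t,\,t\in\mathbb Z\}$ be a non-negative covariate. A random element $U$ carries any external randomness. Set $\mathcal F_t=\sigma(U;\,X_s,Y_s,\,s\le t)$. We assume that
$$Y_t\mid U,\ (X_s)_{s\in\mathbb Z},\ (Y_s)_{s<t}\ \sim\ \mathcal P(\lambda_t),\tag{2.1}$$
where $\lambda_t\geq 0$ is $\mathcal F_{t-1}\vee\sigma(X_t)$-measurable. Our $X_t$ corresponds to $X_{t-1}$ in Diop and Kengne (2020).

Fix $L\ge1$ and write $\mathcal G_t=\mathcal F_{t-L-1}$. The first model is
$$\lambda_t=\omega_t+\sum_{j=1}^L\big(\alpha_j^*Y_{t-j}+\beta_j^*\lambda_{t-j}\big)+\gamma^*X_t,\tag{2.2}$$
where $\omega_t\ge0$ is unknown and $\mathcal G_t$-measurable. The parameter is $\theta=(\gamma,\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_L)\in\mathbb R^d$, with $d=2L+1$ and true value $\theta^*$. A constant $\omega_t$ gives the INGARCH-X model. In general, $\omega_t$ may contain any nonlinear effect of the lags beyond $L$.

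We observe the covariate and the contaminated counts
$$W_t=\Gamma_t(Y_t),\qquad t=1,\dots,n,\tag{2.3}$$
where the $\Gamma_t:\mathbb N_0\to\mathbb N_0$ are unknown random maps. The contamination level is
$$\varepsilon_n=\sup_{y\in\mathbb N_0}\frac1n\,\#\{1\le t\le n:\ \Gamma_t(y)\ne y\}.$$
It is at most the proportion of dates at which $\Gamma_t$ is not the identity.

The following notation is used throughout.

- $\pi_\lambda$ is the Poisson law with mean $\lambda$.
- $\ell^1=\ell^1(\mathbb N_0)$ is a Banach algebra under the convolution $*$, with no zero divisors. The generating function of $\mu\in\ell^1$ is $\mu[s]=\sum_y\mu(y)s^y$.
- $\mathcal C$ is the set of non-negative matrices on $\mathbb N_0$ with row sums at most one, and $(\mu C)(z)=\sum_y\mu(y)C(y,z)$.
- $\mathcal C_\delta=\{C\in\mathcal C:\ C(y,y)\ge\delta\text{ for all }y\}$. Both $\mathcal C$ and $\mathcal C_\delta$ are compact for entrywise convergence.

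### 2.2 Minimum distance estimator

We start with the parameter set.

**(A0):** $\Theta$ is a product of non-degenerate compact intervals, on which $\gamma>0$ and $\alpha_1>0$. The true value $\theta^*$ belongs to $\Theta_+=\Theta\cap[0,\infty)^d$.

The other coordinates may be negative on $\Theta$, so a zero coefficient need not lie on the boundary.

Choose a $C^\infty$ probability density $\varphi$ and a compact interval $I\subset(0,\infty)$ which contains $\operatorname{supp}\varphi$ and its translates by $\alpha_j/\gamma$, for all $j\le L$ and $\theta\in\Theta$. Put $Q=I^{L+1}$ and $\mathbf X_t=(X_t,\dots,X_{t-L})$. We need two further assumptions.

**(A1):** $\Gamma_t$ is $\mathcal G_t$-measurable for all $t$.

**(A2):** The conditional law of $\mathbf X_t$ given $\mathcal G_t$ has, on $Q$, a continuous positive density $p_t$. With $\chi_t=\min(1,\min_Qp_t)$, there is a constant $B$ such that $\mathbb E[\lambda_t+\log(1/\chi_t)]\le B$ for all $t\ge1$.

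Under (A1), the contamination may use $U$, the true parameter and all the data up to time $t-L-1$. The recorded value also depends on the current count, through (2.3).

For $x=(x_0,\dots,x_L)$ and $k\in\mathbb N_0$, set $\kappa_k(x)=(x_0^k/k!)\prod_{i=0}^L\varphi(x_i)$. For $1\le j\le L$, let $\mathbf b_j(\theta)\in\mathbb R^{L+1}$ have coordinate $j-i$ equal to $\alpha_i/\gamma$ for $1\le i\le j$, and all other coordinates zero. With $\partial_i=\partial/\partial x_i$, define
$$w_{j,k}(x,\theta)=-\partial_j\kappa_k(x)+\sum_{i=1}^j\beta_i\,\partial_{j-i}\kappa_k(x)-\gamma\big\{\kappa_k(x-\mathbf b_j(\theta))-\kappa_k(x)\big\}.$$
These functions vanish outside $Q$. In the Hilbert space $\mathbb H=\ell^2(\{1,\dots,L\}\times\mathbb N_0\times\mathbb N_0)$, put
$$\psi_t(\theta)=\big(w_{j,k}(\mathbf X_t,\theta)\,\mathbf 1\{W_t=z\}\big)_{j,k,z}.$$
The ideal weights are $q_t=\chi_t/p_t(\mathbf X_t)$ if $\mathbf X_t\in Q$ and $q_t=0$ otherwise, so that $0\le q_t\le1$. Let $\widehat q_t$ be any approximations computed from the data, and set $e_n=n^{-1}\sum_{t=1}^n|\widehat q_t-q_t|$. The estimator is
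$$\widehat\theta_n=\underset{\theta\in\Theta}{\operatorname{argmin}}\ \|\widehat m_n(\theta)\|^2,\qquad \widehat m_n(\theta)=\frac1n\sum_{t=1}^n\widehat q_t\,\psi_t(\theta).\tag{2.4}$$
It does not depend on the contamination level, and it involves no fitted intensity. If a fixed number of initial terms require unobserved covariates, they can be given weight zero, which adds $O(1/n)$ to $e_n$.

The first theorem gives the rate of convergence.

**Theorem 2.1.** *Assume (2.1)–(2.3) and (A0)–(A2). For every $\varepsilon<1$ and $\eta>0$ there is a constant $K$, depending only on $(\varepsilon,\eta,B,\Theta,\varphi)$, such that for all $n\geq1$,*
$$\mathbb P\Big(\|\widehat\theta_n-\theta^*\|>K\,(n^{-1/2}+e_n)\ \text{ and }\ \varepsilon_n\le\varepsilon\Big)\le\eta.$$

Thus, if $e_n=O_P(n^{-1/2})$ and $\mathbb P(\varepsilon_n\le\varepsilon)\to1$, the rate is the usual parametric rate for clean data. For the limit law we assume stationarity.

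**(A3):** $U=(U_t)_{t\in\mathbb Z}$, the process $(U_t,X_t,Y_t,\lambda_t,\omega_t,\Gamma_t)$ is stationary and ergodic, and the matrix $\overline\Gamma(y,z)=\mathbb P(\Gamma_1(y)=z)$ satisfies one of the following conditions:

(a) $\inf_y\overline\Gamma(y,y)>0$;

(b) $\mu\mapsto\mu\overline\Gamma$ is injective on $\ell^1$, and $\Gamma_1$ is independent of $\big(p_1,(X_t,Y_t,\lambda_t,\omega_t)_{t\in\mathbb Z}\big)$.

**Theorem 2.2.** *Assume (2.1)–(2.3) and (A0)–(A3), with $\widehat q_t=q_t$ and $\theta^*$ in the interior of $\Theta$. Then $\widehat\theta_n\to\theta^*$ a.s., the linear map $J=\mathbb E[q_1\,\partial_\theta\psi_1(\theta^*)]:\mathbb R^d\to\mathbb H$ is injective, and*
$$\sqrt n\,(\widehat\theta_n-\theta^*)\xrightarrow{\ \mathcal D\ }\mathcal N_d\big(0,\ (J^TJ)^{-1}\,\Omega\,(J^TJ)^{-1}\big).$$
*Here $J^T$ is the adjoint of $J$, $\zeta_t=q_tJ^T\psi_t(\theta^*)$ and $\Omega=\sum_{|l|\le L}\mathbb E[\zeta_0\zeta_l^T]$.*

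### 2.3 Nonlinear feedback of infinite order

Now replace (2.2) by
$$\lambda_t=f(Y_{t-1},Y_{t-2},\dots)+\sum_{j\ge0}g_jX_{t-j}.\tag{2.5}$$
Fix $B>0$ and non-negative sequences with $\sum_{k\ge1}a_k<1$ and $\sum_{j\ge0}\bar g_j<\infty$. Let $\mathcal Y$ be the set of count sequences $y=(y_k)_{k\geq1}$ with $\sum_ka_ky_k<\infty$. Denote by $\mathcal M$ the set of pairs $(f,g)$ such that:

- $f$ is non-decreasing in each coordinate on $\mathcal Y$, $0\le f(0)\le B$, and $|f(y)-f(y')|\le\sum_ka_k|y_k-y'_k|$;
- $g_0\ge1/B$, and $0\le g_j\le\bar g_j$ for all $j$.

The Lipschitz condition corresponds to Assumption $\mathbf A_0(\Theta)$ of Diop and Kengne (2020), but no parametric form is imposed. The clean counts are the stationary solution of (2.1) and (2.5) at $(f^*,g^*)\in\mathcal M$, constructed in Subsection 4.3. We assume the following.

**(B0):** $(X_t)$ is stationary and mixing in the ergodic-theoretic sense, with $\mathbb EX_0<\infty$. For some non-empty open interval $I_0$, the support of the conditional law of $X_0$ given $(X_s)_{s<0}$ contains $I_0$ a.s.

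**(B1):** $(\Gamma_t)$ is independent of $(X,Y)$, and $\mathbb P(\varepsilon_n\le\varepsilon)\to1$ for some $\varepsilon<1$.

Let $\widehat P_t(f,g)$ be the law of $Y_t$ under $(f,g)$ when the covariate history is $(X_t,\dots,X_1,0,0,\dots)$. Define
$$(\widehat f_n,\widehat g_n,\widehat C_n)=\underset{\mathcal M\times\mathcal C}{\operatorname{argmin}}\ \frac1n\sum_{t=1}^n\sum_{z\ge0}2^{-z}\Big(\mathbf 1\{W_t=z\}-\big(\widehat P_t(f,g)C\big)(z)\Big)^2.\tag{2.6}$$
This estimator does not use the law of the covariate, and $I_0$ may be arbitrarily short.

**Theorem 2.3.** *Assume (B0) and (B1), and that $(f^*,g^*)\in\mathcal M$ with $f^*$ non-constant. Then, in probability,*
$$\sum_{j\ge0}|\widehat g_{n,j}-g_j^*|\to0\qquad\text{and}\qquad\widehat f_n(y)-\widehat f_n(0)\to f^*(y)-f^*(0)\quad\text{for every }y\in\mathcal Y.$$

### 2.4 Lower bounds

Consider the stationary model (2.2) with a constant intercept $\omega>0$. Write $\vartheta=(\omega,\theta)$, where $\theta$ has non-negative coordinates and $\sum_j(\alpha_j+\beta_j)<1$. Here $\gamma=0$ is allowed.

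**Proposition 2.4.** *Let $(X_t)$ be stationary and ergodic with a finite mean. For every $\vartheta$ there is $c>0$ with the following property. Let $0<\varepsilon<1$, and let $\vartheta'\ge\vartheta$ coordinatewise with $\|\vartheta'-\vartheta\|\le c\varepsilon$. Denote the corresponding counts by $Y$ and $Y'$. Then there are $\mathbb N_0$-valued processes $Z$ and $Z'$ such that:*

*(i) $(X,Y+Z)$ and $(X,Y'+Z')$ have the same law;*

*(ii) given $X$, the process $Z$ is independent of $Y$, and $Z'$ is independent of $Y'$;*

*(iii) the proportions of non-zero terms in $Z$ and $Z'$ converge a.s. to limits less than $\varepsilon$;*

*(iv) if $\theta'=\theta$, or if $\gamma=\gamma'=0$, then $Z$ and $Z'$ are independent of $X$.*

By (i), for every $n$, any estimator has an error of at least $\|\vartheta'-\vartheta\|/2$ with probability at least $1/2$ in one of the two models. An error of order $\varepsilon$ is therefore unavoidable in three situations:

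- for the intercept, even when the outliers are additive and independent of the data;
- for each $\alpha_j$ and $\beta_j$, under the same kind of outliers, when the model has no covariate;
- for every coefficient, when the outliers may depend on the covariate path.

## 3 Examples

### 3.1 Contamination schemes

Let $(D_t,Z_t)$ be any process with values in $\{0,1\}\times\mathbb N_0$ which is independent of the clean data, and include it in $U$. The following maps satisfy (A1), with $\varepsilon_n\le n^{-1}\sum_{t\le n}D_t$:

- additive outliers, $\Gamma_t(y)=y+D_tZ_t$;
- replacement outliers, including false zeros, $\Gamma_t(y)=(1-D_t)y+D_tZ_t$;
- rounding, censoring or any other transformation of the count at the dates where $D_t=1$.

The contaminated dates may form patches of any length. The first scheme, with i.i.d. $(D_t,Z_t)$, is the one simulated by Diop and Kengne (2020). Non-negative deterministic interventions in the intensity, as in Fokianos and Fried (2010), can be included in $\omega_t$.

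Condition (A3)(b) allows every date to be contaminated. For instance, let each count be binomially thinned with an unknown probability $r>0$, and then increased by i.i.d. noise with an unknown law $\nu$. Then $(\mu\overline\Gamma)[s]=\mu[1-r+rs]\,\nu[s]$, which vanishes identically only if $\mu=0$.

### 3.2 A linear model: INGARCH-X with an ARCH covariate

The first simulation design of Diop and Kengne (2020) has the form
$$\lambda_t=\omega+\alpha Y_{t-1}+\beta\lambda_{t-1}+\gamma X_t,\qquad\alpha,\gamma>0,\quad\alpha+\beta<1,$$
where $X_t$ is the absolute value of a stationary Gaussian ARCH(1) process. So $X_t$ is conditionally half-normal with squared scale $\sigma_t^2=v_0+v_1X_{t-1}^2$, where $v_0>0$ and $0<v_1<1$.

Take $L=1$. Then $\log(1/\chi_t)\le K+\log(1+X_{t-2})$ for some constant $K$, and $\mathbb E\lambda_t<\infty$. Hence (A2) holds.

Suppose that $v=(v_0,v_1)$ is unknown. The gradient in $v$ of the log transition density at $x$ is
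$$\frac{\partial_v\sigma_t^2}{2\sigma_t^2}\Big(\frac{x^2}{\sigma_t^2}-1\Big).$$
It is bounded uniformly over $x\in I$, over the past, and over a neighbourhood of $v$. So $q_t$ is Lipschitz in $v$ on this neighbourhood, with a non-random constant. The Gaussian maximum likelihood estimator of $v$ is $\sqrt n$-consistent (Francq and Zakoïan (2004)), and plugging it in gives $e_n=O_P(n^{-1/2})$. Theorem 2.1 thus yields a $\sqrt n$-consistent estimator of $(\gamma,\alpha,\beta)$ in this design, for every outlier probability less than one and every outlier distribution.

### 3.3 A nonlinear model

Consider
$$\lambda_t=\omega+F(Y_{t-1})+\beta\lambda_{t-1}+\gamma X_t,\qquad \gamma>0,\quad 0\le\beta<1,$$
where $F(0)=0$ and $F$ is non-decreasing, non-constant and Lipschitz with a constant less than $1-\beta$. A one-knot model has $F(y)=\alpha y+\alpha'(y-y^*)^+$. This is (2.5) with
$$f(y)=\frac{\omega}{1-\beta}+\sum_{k\ge1}\beta^{k-1}F(y_k),\qquad g_j=\gamma\beta^j.$$
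Suppose that (B0) and (B1) hold and that $\mathcal M$ contains this pair. By Theorem 2.3, the quantities $\widehat g_{n,0}$, $\widehat g_{n,1}/\widehat g_{n,0}$ and $\widehat f_n(y,0,\dots)-\widehat f_n(0)$ are consistent for $\gamma$, $\beta$ and $F(y)$.

## 4 Proofs of the main results

In this section, the constant $K$ may change from line to line.

### 4.1 Proof of Theorem 2.1

Call $C\in\mathcal C$ *separating* if the following holds: whenever $\mu\in\ell^1$ satisfies $(\mu*\pi_v)C=0$ for all $v$ in a non-empty open subinterval of $(0,\infty)$, then $\mu=0$. A matrix of $\mathcal C_\delta$ need not be injective when $\delta\le1/2$. The next lemma is what allows a majority of contaminated dates.

**Lemma 4.1.** *For every $\delta>0$, each $C\in\mathcal C_\delta$ is separating.*

**Proof of Lemma 4.1.** Let $\mu$ be as in the definition. For each $z$, the entire function
$$v\mapsto e^v\big((\mu*\pi_v)C\big)(z)=\sum_{y\ge0}\frac{v^y}{y!}\sum_{i\ge0}\mu(i)\,C(y+i,z)$$
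vanishes on an interval. With the convention $C(y,z)=0$ for $z<0$, it follows that
$$\sum_{i\ge0}\mu(i)\,C(y+i,z)=0\qquad\text{for all }y\in\mathbb N_0,\ z\in\mathbb Z.\tag{4.1}$$
By a diagonal argument, there is a subsequence along which
$$u(l)=\lim_N\frac1N\sum_{y<N}C(y,y+l)$$
exists for all $l\in\mathbb Z$. We have $u\ge0$, $u(0)\ge\delta$ and, by Fatou's lemma, $\sum_lu(l)\le1$.

Take $z=y+l$ in (4.1) and average over $y<N$. For fixed $i$, the average of $C(y+i,y+l)$ tends to $u(l-i)$. By dominated convergence, $\sum_i\mu(i)u(l-i)=0$ for all $l\in\mathbb Z$. Hence
$$\mu[s]\sum_{l\in\mathbb Z}u(l)s^l=0\qquad\text{for }|s|=1.$$
The second factor is continuous, and is positive at $s=1$. So $\mu[\cdot]$ vanishes on an arc. A product of finitely many rotations of $\mu[\cdot]$ then vanishes on the whole circle, and hence on the disc by the maximum principle. Therefore $\mu=0$. ∎

For $\theta^*\in\Theta_+$, define $h_0,\dots,h_L\in\ell^1$ by $h_0[s]=\gamma^*(s-1)$ and
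$$h_j[s]=\sum_{i=1}^j\beta_i^*h_{j-i}[s]+\gamma^*\Big\{\exp\Big(\sum_{i=1}^j\frac{\alpha_i^*}{\gamma^*}h_{j-i}[s]\Big)-1\Big\}.\tag{4.2}$$
By induction, each $h_j[\cdot]$ is entire and has the form $\sum_{y\ge1}n_j(y)(s^y-1)$, with $n_j$ non-negative and summable. Thus, for $x\in[0,\infty)^{L+1}$,
$$P_x[s]=\exp\Big(\sum_{j=0}^Lx_jh_j[s]\Big)$$
defines a compound Poisson law $P_x$. It is obtained by algebra operations and exponentials in $\ell^1$, so it is a smooth $\ell^1$-valued function of $(x,\theta^*)$.

**Lemma 4.2.** *There is a $\mathcal G_t$-measurable probability law $R_t$, which is a function of $(X_s,Y_s,\lambda_s,\omega_s)_{s\in\mathbb Z}$, such that the law of $Y_t$ given $\mathcal G_t$ and $\mathbf X_t$ is $P_{\mathbf X_t}*R_t$. Moreover, $R_t(0)\ge\exp(-\mathbb E[\lambda_t\mid\mathcal G_t])$.*

**Proof of Lemma 4.2.** Write (2.2) at the date $t-j$, for $0\le j\le L$. Let $\omega_{t,j}$ be the sum of $\omega_{t-j}$ and of the lagged terms dated $t-L-1$ or earlier. It is non-negative and $\mathcal G_t$-measurable. For $0\le j\le m\le L$, put
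$$\Lambda_j^{(m)}=\omega_{t,j}+\gamma^*X_{t-j}+\sum_{l=m+1}^L\big(\alpha^*_{l-j}Y_{t-l}+\beta^*_{l-j}\lambda_{t-l}\big),$$
so that $\Lambda_m^{(m)}=\lambda_{t-m}$. Fix $s\in[0,1]$ and set $u_j=h_j[s]/\gamma^*\le0$. We claim that
$$\mathbb E\big[s^{Y_t}\mid U,X,(Y_r)_{r<t-m}\big]=\exp\Big(\sum_{j\le m}u_j\Lambda_j^{(m)}\Big).$$
For $m=0$, this is (2.1). Suppose that it holds for $m-1$. For $j<m$,
$$\Lambda_j^{(m-1)}=\Lambda_j^{(m)}+\alpha^*_{m-j}Y_{t-m}+\beta^*_{m-j}\lambda_{t-m}.$$
Integrating out the Poisson variable $Y_{t-m}$ multiplies $\exp(\sum_{j<m}u_j\Lambda_j^{(m)})$ by
$$\exp\Big(\lambda_{t-m}\Big\{\sum_{j<m}\beta^*_{m-j}u_j+e^{\sum_{j<m}\alpha^*_{m-j}u_j}-1\Big\}\Big).$$
By (4.2), this factor is $\exp(u_m\lambda_{t-m})$, which proves the claim.

The case $m=L$ gives the first assertion, with $R_t[s]=\exp(\sum_j\omega_{t,j}h_j[s]/\gamma^*)$. In particular, $R_t(0)\ge\mathbb P(Y_t=0\mid\mathcal G_t,\mathbf X_t)$. Conditioning on $\mathcal G_t$ gives $R_t(0)\ge\mathbb E[e^{-\lambda_t}\mid\mathcal G_t]$, and Jensen's inequality concludes. ∎

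For $C\in\mathcal C$, define the element of $\mathbb H$
$$m(\theta,\theta^*,C)=\Big(\int w_{j,k}(x,\theta)\,(P_xC)(z)\,dx\Big)_{j,k,z}.$$
Lemma 4.2, (A1) and (A2) give
$$\mathbb E[q_t\psi_t(\theta)\mid\mathcal G_t]=m(\theta,\theta^*,C_t),\qquad C_t(y,z)=\chi_t\sum_{i\ge0}R_t(i)\,\mathbf 1\{\Gamma_t(y+i)=z\}.\tag{4.3}$$
So the contamination and the unobserved past act only through the matrix $C_t\in\mathcal C$.

Integration by parts and a translation of $x$ yield
$$m(\theta,\theta^*,C)_{j,k,z}=\int\kappa_k(x)\,\big((\Delta_j*P_x)C\big)(z)\,dx,\tag{4.4}$$
where $\Delta_j=\Delta_j(\theta,\theta^*)\in\ell^1$ is given by
$$\Delta_j[s]=h_j[s]-\sum_{i=1}^j\beta_ih_{j-i}[s]-\gamma\Big\{\exp\Big(\sum_{i=1}^j\frac{\alpha_i}{\gamma}h_{j-i}[s]\Big)-1\Big\}.$$
The map $(\theta,\theta^*)\mapsto\Delta_j\in\ell^1$ is smooth. By (4.2), $\Delta_j(\theta^*,\theta^*)=0$; for $L=1$, this identity is (1.1). Hence
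$$m(\theta^*,\theta^*,C)=0\qquad\text{for every }C\in\mathcal C.\tag{4.5}$$

**Lemma 4.3.** *Let $\mathcal K\subset\mathcal C$ be a compact set of separating matrices. There is $c>0$ such that*
$$\|m(\theta,\theta^*,C)\|\ge c\,\|\theta-\theta^*\|\qquad\text{for all }\theta\in\Theta,\ \theta^*\in\Theta_+,\ C\in\mathcal K.$$

**Proof of Lemma 4.3.** Suppose that $\|m(\theta_n,\theta_n^*,C_n)\|/\|\theta_n-\theta_n^*\|\to0$ along some sequence. By compactness, we may assume that $\theta_n\to\theta$, $\theta_n^*\to\theta^*$ and $C_n\to C\in\mathcal K$. We may also assume that $(\theta_n-\theta_n^*)/\|\theta_n-\theta_n^*\|$ tends to a unit vector $\dot\theta=(\dot\gamma,\dot\alpha,\dot\beta)$. Then $\Delta_j(\theta_n,\theta_n^*)/\|\theta_n-\theta_n^*\|$ converges in $\ell^1$ to
$$D_j=\begin{cases}\Delta_j(\theta,\theta^*)/\|\theta-\theta^*\|&\text{if }\theta\ne\theta^*,\\[2pt] \partial_\theta\Delta_j(\theta^*,\theta^*)\,\dot\theta&\text{if }\theta=\theta^*.\end{cases}$$
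For fixed $z$, the map $(\mu,C)\mapsto(\mu C)(z)$ is continuous on $\ell^1\times\mathcal C$. So we may pass to the limit in each coordinate of (4.4). Let $\overline P$ be the mixture of the laws $P_{(0,x_1,\dots,x_L)}$ with respect to the density $\prod_{i\ge1}\varphi(x_i)$. We obtain
$$\int x_0^k\,\varphi(x_0)\,\big((D_j*\overline P*\pi_{\gamma^*x_0})C\big)(z)\,dx_0=0\qquad\text{for all }j,k,z.$$
A continuous function with compact support whose moments all vanish is zero. Hence $(D_j*\overline P*\pi_v)C=0$ for $v$ in an open interval. Since $C$ is separating, $D_j*\overline P=0$, and so $D_j=0$ for all $j$.

We show that this is impossible. The generating functions involved are entire, and $u=h_0[s]$ ranges over $\mathbb C$. For $j\ge2$, put $A_j[s]=\sum_{i=1}^{j-1}\alpha_i^*h_{j-i}[s]/\gamma^*$.

*(i) The case $\theta\ne\theta^*$.* The relation $D_1=0$ reads
$$\beta_1u+\gamma\,(e^{\alpha_1u/\gamma}-1)=\beta_1^*u+\gamma^*(e^{\alpha_1^*u/\gamma^*}-1).$$
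The coefficients of $u^2$ and $u^3$ show that $\alpha_1^2/\gamma$ and $\alpha_1^3/\gamma^2$ take their true values. As these are positive, $\alpha_1=\alpha_1^*$ and $\gamma=\gamma^*$. Then $\beta_1=\beta_1^*$.

If the coefficients of order less than $j$ agree, then $D_j=0$ reads
$$(\beta_j-\beta_j^*)\,u+\gamma\,e^{A_j[s]}\big(e^{\alpha_ju/\gamma}-e^{\alpha_j^*u/\gamma}\big)=0.$$
The last bracket vanishes at some complex $u\ne0$. This gives $\beta_j=\beta_j^*$, and then $\alpha_j=\alpha_j^*$. By induction $\theta=\theta^*$, a contradiction.

*(ii) The case $\theta=\theta^*$.* With $b=\alpha_1^*/\gamma^*>0$, the relation $D_1=0$ reads
$$\dot\beta_1u+\dot\gamma\,(e^{bu}-1)+(\dot\alpha_1-b\dot\gamma)\,ue^{bu}=0.$$
The three functions of $u$ are linearly independent, so $\dot\gamma=\dot\alpha_1=\dot\beta_1=0$.

If the components of order less than $j$ vanish, then $D_j=0$ gives
$$\dot\beta_j+\dot\alpha_j\exp\big(A_j[s]+\alpha_j^*u/\gamma^*\big)=0.$$
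By (4.2), the derivatives in $s$ satisfy $h_0'[1]=\gamma^*$ and $h_l'[1]=\sum_{i=1}^l(\alpha_i^*+\beta_i^*)h_{l-i}'[1]$. Since $\alpha_1^*>0$, they are all positive. So the exponent has a positive derivative at $s=1$ and is not constant. Thus $\dot\alpha_j=\dot\beta_j=0$. By induction $\dot\theta=0$, a contradiction. ∎

**Lemma 4.4.** *Put $\overline C_n=n^{-1}\sum_{t=1}^nC_t$ and*
$$S_n=\sup_{\theta\in\Theta}\Big\|\frac1n\sum_{t=1}^nq_t\psi_t(\theta)-m(\theta,\theta^*,\overline C_n)\Big\|.$$
*Then $\mathbb ES_n\le Kn^{-1/2}$, where $K$ depends only on $\Theta$ and $\varphi$.*

**Proof of Lemma 4.4.** The derivatives of $\kappa_k$ of any fixed order are bounded by a sequence which is summable in $k$. Hence $\psi_t(\theta)$ and its derivatives in $\theta$ up to order $d$ are bounded in $\mathbb H$, by a constant depending only on $\Theta$ and $\varphi$.

Set $N_t(\theta)=q_t\psi_t(\theta)-m(\theta,\theta^*,C_t)$. Since $m$ is linear in $C$, we have $S_n=\sup_\Theta\|n^{-1}\sum_tN_t\|$. For $\iota\in\{0,1\}^d$, the derivative $\partial^\iota N_t(\theta)$ is bounded and $\mathcal F_t$-measurable. By (4.3), it is centred given $\mathcal F_{t-L-1}$. Terms whose dates differ by more than $L$ are thus orthogonal, and
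$$\mathbb E\Big\|\frac1n\sum_{t=1}^n\partial^\iota N_t(\theta)\Big\|^2\le\frac{(2L+1)K}{n}.$$
A $C^1$ map $G:[a,b]\to\mathbb H$ satisfies $\sup\|G\|\le(b-a)^{-1}\int\|G\|+\int\|G'\|$. Applying this in each coordinate of $\theta$ gives
$$S_n\le K\sum_{\iota\in\{0,1\}^d}\int_\Theta\Big\|\frac1n\sum_{t=1}^n\partial^\iota N_t(\theta)\Big\|\,d\theta.$$
Taking expectations proves the lemma. ∎

We can now prove the theorem. Put
$$V_t=\log(1/\chi_t)+\mathbb E[\lambda_t\mid\mathcal G_t]\ge0,\qquad b=2B/\eta.$$
By (A2) and Markov's inequality, $n^{-1}\sum_tV_t\le b$ with probability at least $1-\eta/2$. Suppose that this holds and that $\varepsilon_n\le\varepsilon$.

At most $n(1-\varepsilon)/2$ dates have $V_t>2b/(1-\varepsilon)$. For each $y$, at least $n(1-\varepsilon)$ dates have $\Gamma_t(y)=y$. Keeping the term $i=0$ in (4.3) and using Lemma 4.2, we get
$$\overline C_n(y,y)\ge\frac1n\sum_{t=1}^ne^{-V_t}\,\mathbf 1\{\Gamma_t(y)=y\}\ge\frac{1-\varepsilon}2\,e^{-2b/(1-\varepsilon)}=:\delta.$$
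So $\overline C_n\in\mathcal C_\delta$. By Lemma 4.1, Lemma 4.3 applies with $\mathcal K=\mathcal C_\delta$.

Moreover, $\sup_\Theta\|\widehat m_n-m(\cdot,\theta^*,\overline C_n)\|\le S_n+Ke_n$. Using (2.4) and then (4.5),
$$c\,\|\widehat\theta_n-\theta^*\|\le\|m(\widehat\theta_n,\theta^*,\overline C_n)\|\le\|\widehat m_n(\theta^*)\|+S_n+Ke_n\le2\,(S_n+Ke_n).$$
By Lemma 4.4, $S_n\le2K\eta^{-1}n^{-1/2}$ with probability at least $1-\eta/2$. The theorem follows. ∎

### 4.2 Proof of Theorem 2.2

Set $C=\mathbb EC_1\in\mathcal C$. We first check that $C$ is separating.

Under (A3)(a), let $\delta_0=\inf_y\overline\Gamma(y,y)$. Since $\mathbb P(V_1>2B/\delta_0)\le\delta_0/2$,
$$C(y,y)\ge\mathbb E\big[e^{-V_1}\mathbf 1\{\Gamma_1(y)=y\}\big]\ge\frac{\delta_0}2\,e^{-2B/\delta_0}.$$
So Lemma 4.1 applies. Under (A3)(b), we have $\mu C=(\mu*\overline R)\overline\Gamma$ with $\overline R=\mathbb E[\chi_1R_1]\ne0$. Then $C$ is injective, hence separating.

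By (4.3), $\mathbb E\widehat m_n(\theta)=m(\theta,\theta^*,C)$. The ergodic theorem in the separable Banach space $C^1(\Theta;\mathbb H)$ shows that, almost surely, $\widehat m_n$ and its derivative $J_n$ converge uniformly to $m(\cdot,\theta^*,C)$ and its derivative. Lemma 4.3 with $\mathcal K=\{C\}$, together with (4.5), gives $\widehat\theta_n\to\theta^*$ a.s. It also gives $\|Jv\|\ge c\|v\|$ for all $v\in\mathbb R^d$.

For large $n$, the point $\widehat\theta_n$ is interior, so $J_n(\widehat\theta_n)^T\widehat m_n(\widehat\theta_n)=0$. Also
$$\widehat m_n(\widehat\theta_n)=\widehat m_n(\theta^*)+\overline J_n(\widehat\theta_n-\theta^*),\qquad\overline J_n=\int_0^1J_n\big(\theta^*+u(\widehat\theta_n-\theta^*)\big)\,du.$$
Both $J_n(\widehat\theta_n)$ and $\overline J_n$ converge to $J$. By (4.5) and Lemma 4.4, $\sqrt n\,\widehat m_n(\theta^*)=O_P(1)$. Hence
$$\sqrt n\,(\widehat\theta_n-\theta^*)=-(J^TJ)^{-1}\frac1{\sqrt n}\sum_{t=1}^n\zeta_t+o_P(1).$$
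The sequence $(\zeta_t)$ is bounded and adapted. By (4.3) and (4.5), $\mathbb E[\zeta_t\mid\mathcal F_{t-L-1}]=0$. Put
$$\zeta_t^\circ=\sum_{l=0}^L\big(\mathbb E[\zeta_{t+l}\mid\mathcal F_t]-\mathbb E[\zeta_{t+l}\mid\mathcal F_{t-1}]\big).$$
By telescoping, $\sum_{t=1}^n(\zeta_t-\zeta_t^\circ)$ is bounded uniformly in $n$. The $\zeta_t^\circ$ are bounded, stationary and ergodic martingale differences. For such a sequence, $n^{-1/2}\sum_{t=1}^n\zeta_t^\circ$ converges in law to a centred normal vector with covariance $\operatorname{Var}(\zeta_1^\circ)$ (Billingsley (1961)). Finally,
$$\operatorname{Var}(\zeta_1^\circ)=\lim_n\frac1n\operatorname{Var}\Big(\sum_{t=1}^n\zeta_t\Big)=\Omega.\qquad∎$$

### 4.3 Proof of Theorem 2.3

Equip $\mathcal M$ with the convergence of each $g_j$, and of $f(y)$ for each finitely supported $y$. It is then compact and metrizable. By the bounds defining $\mathcal M$, this convergence implies that of $g$ in $\ell^1$ and that of $f(y)$ for every $y\in\mathcal Y$.

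We first construct the process along a fixed non-negative path $x=(x_t)_{t\le0}$. The coupling used here is standard; see Doukhan and Wintenberger (2008) and Proposition 3.1 of Diop and Kengne (2020). Put
$$r=\sum_{N\ge0}a^{*N}\in\ell^1,\qquad\xi_t=\sum_{j\ge0}g_jx_{t-j},\qquad\bar y=r*(B+\bar g*x),$$
so that $\bar y=B+a*\bar y+\bar g*x$. Call $x$ *admissible* if $(r*\bar y)_t<\infty$ for all $t\le0$. Almost every covariate path is admissible, since these quantities have finite means. Changing finitely many coordinates preserves admissibility.

Let $(\Pi_t)$ be i.i.d. unit-rate Poisson processes. Run the recursion $Y_t=\Pi_t(\lambda_t)$ with zero counts before time $-m$. By monotonicity, the solutions increase with $m$, and their means are at most $\bar y_t$. Their limit solves the recursion. Denote the law of its value at time $0$ by $P_{f,g}(x)$. Applied to the covariate process, with $(\Pi_t)$ independent of it, this construction defines the stationary solution.

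**Lemma 4.5.** *For admissible $x$, the map $(f,g)\mapsto P_{f,g}(x)\in\ell^1$ is continuous on $\mathcal M$. For admissible $x$ and $x'$,*
$$\|P_{f,g}(x)-P_{f,g}(x')\|_1\le2\sum_{j\ge0}(r*\bar g)_j\,|x_{-j}-x'_{-j}|.$$

**Proof of Lemma 4.5.** Build $Y$ and $Y'$ from $(f,g,x)$ and $(f',g',x')$ with the same Poisson processes. Then $d_t=\mathbb E|Y_t-Y'_t|=\mathbb E|\lambda_t-\lambda'_t|$ satisfies $d\le a*d+u$, where
$$u_t=\mathbb E\,|(f-f')(Y_{t-1},Y_{t-2},\dots)|+|\xi_t-\xi'_t|.$$
Since $d\le\bar y+\bar y'$, admissibility gives $(a^{*N}*d)_0\to0$ as $N\to\infty$. Iterating, we get
$$\|P_{f,g}(x)-P_{f',g'}(x')\|_1\le2d_0\le2\,(r*u)_0.$$
For $(f',g')=(f,g)$, this gives the stated bound. For $x'=x$, we have $|(f-f')(y)|\le B+\sum_ka_ky_k$ and $u\le\bar y$. Two applications of dominated convergence then give $(r*u)_0\to0$ as $(f',g')\to(f,g)$. ∎

The main step is the following identification result.

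**Lemma 4.6.** *Assume (B0). Let $(f,g),(f',g')\in\mathcal M$ with $f$ non-constant. Let $C,C'\in\mathcal C$ with $C$ separating. If*
$$P_{f,g}(x)\,C=P_{f',g'}(x)\,C'\tag{4.6}$$
*for almost every covariate path $x$, then $g=g'$ and $f-f'$ is constant.*

**Proof of Lemma 4.6.**

*(i) Extension of (4.6).* The law of $(Y_t)_{t<-m}$ does not involve $x_{-m},\dots,x_0$. Given these counts, the probability of $(y_{-m},\dots,y_0)$ is
$$\prod_{t=-m}^0\pi_{f(y_{t-1},y_{t-2},\dots)+\xi_t}(y_t).\tag{4.7}$$
For $l\ge0$ and complex $\xi$ with $|\xi|\le R$, we have $|\pi_{l+\xi}(y)|\le e^{2R}\pi_{l+R}(y)$. So the expectation of a bounded function of $(Y_t)_{t\le0}$ is entire in $(\xi_{-m},\dots,\xi_0)$, and (4.7) may be differentiated under the expectation.

By (B0) and successive conditioning, the support of the conditional law of $(X_{-m},\dots,X_0)$ given the earlier covariates contains $I_0^{m+1}$ a.s. Hence there is an admissible path $x^\circ$ such that, for every $m$, (4.6) holds when the last $m+1$ coordinates of $x^\circ$ range over a dense subset of $I_0^{m+1}$. By analyticity, (4.6) holds on the set $\mathcal X$ of all non-negative paths which differ from $x^\circ$ in finitely many coordinates.

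*(ii) Elimination of $C$ and $C'$.* Let $\nu_x$ and $\nu'_x$ be the laws of $\lambda_0/g_0$ and $\lambda'_0/g'_0$ along $x\in\mathcal X$. Increasing $x_0$ by $v\ge0$ translates both laws by $v$. With $\Phi(l)=\pi_{g_0l}C$ and $\Psi(l)=\pi_{g'_0l}C'$, relation (4.6) therefore gives
$$\int\Phi(v+l)\,\nu_x(dl)=\int\Psi(v+l)\,\nu'_x(dl)\qquad\text{for all }v\ge0.$$
Let $\bar x\in\mathcal X$. Replace $v$ by $v+l'$ and integrate with respect to $\nu'_{\bar x}(dl')$:
$$\int\Phi(v+l)\,(\nu_x*\nu'_{\bar x})(dl)=\int\Psi(v+l)\,(\nu'_x*\nu'_{\bar x})(dl).$$
The right-hand side is symmetric in $x$ and $\bar x$. Put $\sigma=\nu_x*\nu'_{\bar x}-\nu_{\bar x}*\nu'_x$ and $\mu=\int\pi_{g_0l}\,\sigma(dl)$. Then $(\mu*\pi_{g_0v})C=0$ for all $v\ge0$, so $\mu=0$. Since $\mu[s]=\int e^{g_0l(s-1)}\sigma(dl)$, uniqueness of Laplace transforms gives $\sigma=0$. That is,
$$\nu_x*\nu'_{\bar x}=\nu_{\bar x}*\nu'_x\qquad\text{for all }x,\bar x\in\mathcal X.\tag{4.8}$$

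*(iii) Insertion of counts.* Let $k=(k_1,k_2,\dots)$ be a finitely supported count sequence. Let $Y^k$ be the process in which $k_j$ is added to the Poisson draw at time $-j$, the enlarged count being fed back into the recursion. Denote by $\rho_x^k$ the law of $f(Y^k_{-1},Y^k_{-2},\dots)$.

We have $(1+\partial/\partial\lambda)\pi_\lambda(y)=\pi_\lambda(y-1)$, and $\xi_t$ appears in only one factor of (4.7). Therefore, as an identity between Laplace transforms,
$$\prod_{j\ge1}\Big(1+\frac{\partial}{\partial\xi_{-j}}\Big)^{k_j}\rho_x^0=\rho_x^k.\tag{4.9}$$
We claim that
$$\min\operatorname{supp}\rho_x^k=f(k).\tag{4.10}$$
The inequality $\ge$ follows from the monotonicity of $f$. Conversely, let $\eta>0$. Choose $m$ beyond the support of $k$ such that $\sum_{j>m}a_jY_{-j}<\eta$ with positive probability. Given the counts before $-m$, the next $m$ Poisson draws all vanish with positive probability. When both events occur, $f(Y^k_{-1},\dots)\le f(k)+\eta$. This proves (4.10).

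*(iv) Conclusion.* For probability laws on $[0,\infty)$, the minimum of the support is additive under convolution. So (4.8), and (4.10) with $k=0$, give
$$\sum_{j\ge0}\Big(\frac{g_j}{g_0}-\frac{g'_j}{g'_0}\Big)(x_{-j}-\bar x_{-j})=0\qquad\text{for all }x,\bar x\in\mathcal X.$$
Hence $g'=cg$ and $\xi'=c\xi$, with $c=g'_0/g_0$. Let $\tilde\rho_x^k$ be the law of $f'(Y'^k_{-1},Y'^k_{-2},\dots)/c$. The deterministic shifts in (4.8) cancel, which leaves
$$\rho_x^0*\tilde\rho_{\bar x}^0=\rho_{\bar x}^0*\tilde\rho_x^0.\tag{4.11}$$
Fix $k$ with support in $\{1,\dots,m\}$, and take $\bar x$ with positive coordinates at the dates $-m,\dots,-1$. Let $x$ vary near $\bar x$ in these coordinates. Since $g_0>0$, the vector $(\xi_{-m},\dots,\xi_{-1})$ covers an open set. So we may apply the operator of (4.9) to (4.11) at $x=\bar x$. For the second model,
$$1+\frac{\partial}{\partial\xi_t}=(1-c)+c\Big(1+\frac{\partial}{\partial\xi'_t}\Big).$$
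We obtain
$$\rho_{\bar x}^k*\tilde\rho_{\bar x}^0=\rho_{\bar x}^0*\sum_{0\le l\le k}\Big\{\prod_j\binom{k_j}{l_j}c^{l_j}(1-c)^{k_j-l_j}\Big\}\,\tilde\rho_{\bar x}^l.\tag{4.12}$$

Suppose that $c<1$. The sum is then a mixture with positive weight on $l=0$, so its support has minimum $f'(0)/c$. Comparing the minima of the supports in (4.12) gives $f(k)=f(0)$ for every finitely supported $k$. By the Lipschitz condition $f$ is constant, which is excluded.

Suppose that $c>1$. Relation (4.8) is symmetric in the two models, so the same argument shows that $f'$ is constant. Then (4.11) says that $\rho_x^0$ does not depend on $x$. By (4.9), $\rho_{\bar x}^k=\rho_{\bar x}^0$, and (4.10) again makes $f$ constant.

Thus $c=1$ and $g=g'$. Now (4.10) and (4.12) give $f(k)+f'(0)=f(0)+f'(k)$ for every finitely supported $k$, and hence on $\mathcal Y$. ∎

It remains to prove the convergence. By (B1), we may condition on $(\Gamma_t)$ and assume that $\varepsilon_n\le\varepsilon$. All the bounds below are uniform in the maps $\Gamma_t$.

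For $\tau=(f,g,C)$, put $M_t(\tau)=P_{f,g}\big((X_{t+s})_{s\le0}\big)C$. Write $\langle u,v\rangle=\sum_z2^{-z}u(z)v(z)$, with associated norm $|\cdot|$. By Lemma 4.5, truncating the covariate history changes the criterion (2.6) by $o_P(1)$, uniformly in $\tau$. Up to this error and a term free of $\tau$, the criterion is
$$H_n(\tau)=\frac1n\sum_{t=1}^n|M_t(\tau)|^2-2\sum_{y,z}2^{-z}\,\frac1n\sum_{t=1}^n\mathbf 1\{\Gamma_t(y)=z\}\,T_t^{y,z},$$
where $T_t^{y,z}=M_t(\tau)(z)\,\mathbf 1\{Y_t=y\}$. The matrix $C_n^*(y,z)=n^{-1}\sum_t\mathbf 1\{\Gamma_t(y)=z\}$ belongs to $\mathcal C_{1-\varepsilon}$. With $\tau_n=(f^*,g^*,C_n^*)$, stationarity gives
$$\mathbb EH_n(\tau)=\mathbb E|M_0(\tau)|^2-2\,\mathbb E\langle M_0(\tau),M_0(\tau_n)\rangle.$$
Hence
$$\mathbb EH_n(\tau)-\mathbb EH_n(\tau_n)=\mathbb E|M_0(\tau)-M_0(\tau_n)|^2=:\mathcal R(\tau,C_n^*).$$

The process $(X_t,\Pi_t)$ is mixing, being a product of independent mixing processes. Each inner average in the second term of $H_n$ thus has variance at most $n^{-2}\sum_{s,t\le n}|\operatorname{Cov}(T_s^{y,z},T_t^{y,z})|$, which tends to zero. Its $L^1$ norm is at most $\mathbb P(Y_0=y)$. Dominated convergence in $(y,z)$, and the ergodic theorem for the first term, give $H_n(\tau)-\mathbb EH_n(\tau)\to0$ in $L^1$ for each $\tau$.

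The $t$-th summand of $H_n$ is a Lipschitz function of $M_t(\tau)$, with an absolute constant. By Lemma 4.5, $M_0$ is a.s. continuous on the compact set $\mathcal M\times\mathcal C$. As it is bounded, its modulus of continuity tends to zero in mean. A finite net therefore gives $\sup_\tau|H_n-\mathbb EH_n|\to0$ in probability. Consequently, the minimizer $\widehat\tau_n$ of (2.6) satisfies $\mathcal R(\widehat\tau_n,C_n^*)\to0$ in probability.

Fix $y\in\mathcal Y$ and $\eta>0$. Consider the compact subset of $\mathcal M\times\mathcal C\times\mathcal C_{1-\varepsilon}$ on which
$$\|g-g^*\|_1+|f(y)-f(0)-f^*(y)+f^*(0)|\ge\eta.$$
On this set $\mathcal R$ is continuous, and it is positive by Lemmas 4.1 and 4.6. It is thus bounded away from zero there, and the theorem follows. ∎

### 4.4 Proof of Proposition 2.4

Solving the recursion gives $\lambda_t=\xi_t+\sum_{k\ge1}a_kY_{t-k}$, where now
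$$\sum_{j\ge0}b_jz^j=\frac1{1-\sum_j\beta_jz^j},\qquad a=\alpha*b,\qquad\xi_t=\sum_{j\ge0}b_j(\omega+\gamma X_{t-j}).$$
Put $A=\sum_ka_k<1$. Since $\vartheta'\ge\vartheta$, we have $a'\ge a$ and $\xi'\ge\xi$. For $\vartheta'$ near $\vartheta$, the sum $A'$ is bounded away from one, and both $A'-A$ and $\mathbb E(\xi'_0-\xi_0)$ are at most $K\|\vartheta'-\vartheta\|$.

We use the cluster representation (Hawkes and Oakes (1974); Kirchner (2016) in discrete time). Given $X$, a $\mathcal P(\xi_t)$ number of founders is born at each date $t$. Each individual independently has $\mathcal P(a_k)$ children $k$ periods after its birth. Given the earlier births, the number born at $t$ is then $\mathcal P(\lambda_t)$, so these numbers form the process $Y$.

Describe a family by the finitely supported sequence $F$ of its numbers of births, dated from its foundation. Let $G$ be the law of $F$, and let $|F|$ be its total size. This size is the total progeny of a Poisson Galton–Watson process, so
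$$\mathbb E|F|=(1-A)^{-1},\qquad\mathbb E|F|^2=(1-A)^{-3}.$$
Given $X$, the numbers of families of type $F$ founded at $t$ are independent Poisson variables with means $\xi_tG(F)$.

Build $Z$ and $Z'$ in the same way, independently of $Y$ and $Y'$ given $X$, from the respective means
$$\big(\xi'_tG'(F)-\xi_tG(F)\big)^+\qquad\text{and}\qquad\big(\xi_tG(F)-\xi'_tG'(F)\big)^+.$$
Then both $Y+Z$ and $Y'+Z'$ are built from the means $\max\{\xi_tG(F),\xi'_tG'(F)\}$. This proves (i) and (ii).

If $\theta'=\theta$, then $G'=G$ and $\xi'_t-\xi_t$ is constant. If $\gamma=\gamma'=0$, then $\xi_t$ and $\xi'_t$ are constant. In both cases the means defining $Z$ and $Z'$ do not depend on $X$, which proves (iv).

For (iii), stationarity gives
$$\mathbb E(Z_0+Z'_0)=\sum_F|F|\;\mathbb E\big|\xi'_0G'(F)-\xi_0G(F)\big|\le\frac{\mathbb E(\xi'_0-\xi_0)}{1-A'}+\mathbb E\xi_0\sum_F|F|\,|G'(F)-G(F)|.$$
Couple families $F\le F'$ with laws $G$ and $G'$ as follows. Give each member of $F$ an additional $\mathcal P(a'_k-a_k)$ number of children at lag $k$, and let these reproduce according to $a'$. Then $\mathbb P(F\ne F'\mid F)\le(A'-A)|F|$. Therefore
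$$\sum_F|F|\,|G'(F)-G(F)|\le\mathbb E\big[(|F|+|F'|)\,\mathbf 1\{F\ne F'\}\big]\le\frac{2(A'-A)}{(1-A)^3}+\frac1{1-A'}-\frac1{1-A}.$$
It follows that
$$\mathbb P(Z_0\ne0)+\mathbb P(Z'_0\ne0)\le K\|\vartheta'-\vartheta\|<\varepsilon$$
when $c$ is small enough. The processes $Z$ and $Z'$ are stationary functions of $X$ and of an independent i.i.d. sequence, so they are ergodic. The ergodic theorem gives (iii). ∎
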